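# Reciprocal Ties Reveal Misspecified Exposure Weights: Minimax Limits for Causal Inference on Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Spillovers are often modeled through the share of treated neighbors, although the true exposure may be a weighted mean with unknown weights. Schröder et al. (2026) propose bounding potential outcomes in terms of the size of the weight error. We determine how narrow valid intervals for this problem can be, and find that the answer is governed by the *asymmetry* $\rho$ of the weights. Consider a smooth additive response on any $d$-regular network with $N$ units, and let $\rho\ge d^{-1/2}$. Over all designs and procedures, the minimax interval length for the average potential outcome is, up to constants,

$$N^{-1/2}+\rho^2/d+\min\{1/d,\sqrt{d/N}\}.$$

Reciprocal ties thus lower the irreducible width from $1/d$ to $1/d^2$, and they make the rate non-monotone in the degree. The optimal estimator learns the amount of misspecification from pairs of adjacent units in a single experiment. For threshold-like responses, where the bias has constant order, we show under further conditions that the response curve is consistently estimable if and only if $\rho\to0$ and $d=o(N)$.

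## 1 Introduction

An exposure mapping reduces the treatments around a unit to one number (Aronow & Samii, 2017). The most common choice gives all neighbors the same weight. If their influence differs, the recorded exposure is a noisy version of the true one, and a nonlinear response curve is estimated with a bias that persists in large samples.

**Example:** *A messaging service offers a new feature to a random set of users. Engagement depends on the share of a user's conversation time spent with people who have the feature. The analyst sees contact lists but not conversation times. Each conversation, however, is equally long for both participants.*

Schröder et al. (2026) treat this problem by sensitivity analysis. Their network is undirected, their weights are motivated by friendship or distance, and the analyst supplies a limit on the weight error. Their estimator works with one unit's record at a time. It therefore leaves a feature of this setting unused: the strength of a mutual tie enters *two* outcomes.

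We show that this feature changes what can be learned. There are about $Nd/2$ unknown tie strengths and only $N$ outcomes, so individual weights are out of reach. Their dispersion, which drives the bias, can still be estimated. Our contributions are:

① **Lower bounds** on the error of every estimator and the length of every valid interval. They hold on each regular network and for each design.

② A **reciprocity estimator** that attains these bounds under Bernoulli randomization. It takes neither the size nor the asymmetry of the weight error as an input.

③ A **necessary and sufficient condition** for removing a bias of constant order when the response is threshold-like.

## 2 Related work

**Misspecified exposure mappings:** Sävje (2024) and Leung (2022) study effects defined through the analyst's mapping, and Weinstein & Nevo (2023) bound the bias caused by a wrong network. We follow Schröder et al. (2026) in targeting potential outcomes at the *true* exposure. Gao et al. (2026) prove that exposure models cannot be tested against each other without further restrictions. Reciprocity with a shared response curve is one such restriction. Like them, we compare mixtures at a fixed assignment.

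**Minimax theory for network experiments:** Kandiros et al. (2026) and Karwa & Airoldi (2026) optimize jointly over designs and estimators. They assume a correct mapping, and their estimands are known linear functionals of the potential outcomes. Our estimand is outside that class, because unknown weights determine which exposure an assignment produces.

**Measurement error:** The weight error acts as a Berkson error. Existing nonparametric corrections use a known error law (Delaigle et al., 2006) or an instrument (Schennach, 2013). The closest idea to ours is due to Lewbel et al. (2025), who use the two reports of an undirected link as repeated measurements. We have no reports of the weights and let outcomes play this role. The pair moment that we use is familiar as a term in the variance of direct-effect estimators (Sävje et al., 2021; Li & Wager, 2022).

**Research gap:** To our knowledge, no earlier work estimates exposure misspecification from reciprocity or gives minimax rates for this problem.

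## 3 Setup

**Notation:** We fix an exposure level $z\in(0,1)$, a treatment $t\in\{0,1\}$, and constants $\varepsilon\in(0,1]$, $M\ge1$, $\kappa\in(0,1/25]$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide factors that depend only on these quantities. We write $q=z(1-z)$, and $[x]_a^b$ for $x$ clipped to $[a,b]$.

### 3.1 Network setting

The network is a known, simple, undirected, $d$-regular graph on $N$ units, with $2\le d<N$. Unit $i$ has neighborhood $\mathcal N_i$, and $\sum_{i\sim j}$ runs over *ordered* adjacent pairs. A design is any distribution of the assignment $T\in\{0,1\}^N$.

### 3.2 Exposure mappings

The assumed and the true exposure are

$$Z_i=\frac1d\sum_{j\in\mathcal N_i}T_j,\qquad Z_i^*=\sum_{j\in\mathcal N_i}w_{ij}T_j .$$

**Definition 3.1 (Weight class).** The asymmetry of $W=(w_{ij})$ is defined by

$$\rho(W)^2=\frac1{Nd}\sum_{i\sim j}(dw_{ij}-dw_{ji})^2 .$$

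For $\rho\in[0,2\varepsilon]$, the class $\mathcal W(\rho)$ contains all $W$ with $\sum_jw_{ij}=1$, $|dw_{ij}-1|\le\varepsilon$ on every edge, and $\rho(W)\le\rho$.

The weights are fixed and otherwise arbitrary. Three cases are of particular interest:

- For $\rho=2\varepsilon$, the asymmetry constraint is void. This is the weighted-mean model of Schröder et al., with unit-specific weights.
- The order $\rho\asymp d^{-1/2}$ arises when i.i.d. mutual tie strengths are normalized to sum to one at each unit (Supplement A.2, Step 3).
- For $\rho=0$, the weights are exactly symmetric.

### 3.3 Potential outcomes

**Assumption 3.2 (Additive mean response).** The random functions $Y_i(\cdot,\cdot)$ take values in $[0,1]$, are independent across units, and are independent of $T$. We observe $T$ and $Y_i=Y_i(T_i,Z_i^*)$. For $t'\in\{0,1\}$ and $u\in[0,1]$,

$$\mathbb E\,Y_i(t',u)=a_i+\tau t'+f(u),\qquad \textstyle\sum_ia_i=0 .$$

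The baselines $a_i$ may depend on the network and the weights in any way, so homophily in outcome levels is allowed. The target is the average potential outcome (APO) $\psi(t,z)=\tau t+f(z)$.

**Assumption 3.3 (Smooth, nonzero spillover).** The first four derivatives of $f$ are continuous and bounded by $M$, and $|f'(z)|\ge\kappa$.

### 3.4 Objective: the shortest valid interval

Let $\mathcal M(\rho)$ contain all models that satisfy both assumptions with $W\in\mathcal W(\rho)$. Define

$$\mathcal R(\rho)=\inf_{\text{design},\,\hat\psi}\ \sup_{\mathcal M(\rho)}\mathbb E|\hat\psi-\psi(t,z)|,\qquad \mathcal L(\rho)=\inf_{\text{design},\,\hat I}\ \sup_{\mathcal M(\rho)}\mathbb E|\hat I| ,$$

where $\hat I$ ranges over intervals that cover $\psi(t,z)$ with probability at least $0.9$ throughout $\mathcal M(\rho)$.

## 4 Minimax limits under reciprocity

We first give the lower bounds (Section 4.1), then construct an estimator (Section 4.2) and show that it attains them (Section 4.3). Section 4.4 treats threshold-like responses. Supplement A contains the proofs.

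### 4.1 Derivation of the lower bounds

**Intuition:** Unequal weights blur the response curve. From one unit's record, a blurred curve cannot be distinguished from a different curve with equal weights. If the rows of $W$ are drawn independently, this remains true for the whole dataset. If ties are mutual, adjacent outcomes become slightly dependent, and the question is whether $Nd/2$ edges suffice to detect this.

**Theorem 4.1 (Lower bounds).** *On every $d$-regular network and for every $\rho\in[0,2\varepsilon]$,*

$$\min\{\mathcal R(\rho),\mathcal L(\rho)\}\gtrsim \frac1{\sqrt N}+\frac{\rho^2}d+\min\Big\{\rho^2,\frac1d,\sqrt{\frac dN}\Big\}+\min\Big\{\frac1{d\log N},\sqrt{\frac dN}\Big\}.$$

### 4.2 Reciprocity estimator

• **Bias of the mean outcome.** Treat units independently with probability $z$. A Taylor expansion gives

$$\mathbb E\bar Y=\tau z+f(z)+\tfrac q2f''(z)\,\omega+O(d^{-2}),\qquad \omega:=\frac1N\sum_{i\sim j}w_{ij}^2\in\Big[\frac1d,\frac2d\Big]. \tag{1}$$

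To this order, the weights matter only through $\omega$.

• **Pair statistic.** Let $V_i=(T_i-z)/q$ and $R_i=Y_i-\tau T_i$. Then $R_iV_j$ is a very noisy measurement of $f'(z)w_{ij}$, and $R_jV_i$ is one of $f'(z)w_{ji}$. Their product has mean close to $f'(z)^2w_{ij}w_{ji}$. Expanding the square in Definition 3.1 gives

$$\frac1N\sum_{i\sim j}w_{ij}w_{ji}=\omega-\frac{\rho(W)^2}{2d}. \tag{2}$$

Summing these products over edges therefore recovers $\omega$ up to the asymmetry.

**Algorithm 1 (Reciprocity estimator).**

1. Compute $\hat\tau=N^{-1}\sum_iY_iV_i$.
2. For $m=1,2$, compute $\hat\beta_m=N^{-1}\sum_iY_iH_{im}$, where $H_{i1}=\sum_{j\in\mathcal N_i}V_j$ and $H_{i2}=\sum_{j\ne k\in\mathcal N_i}V_jV_k$ (ordered pairs).
3. Compute $\hat r=N^{-1}\sum_{i\sim j}(Y_i-\hat\tau T_i)(Y_j-\hat\tau T_j)V_iV_j$.
4. Set $\hat\Gamma=[\hat\beta_1^2]_{\kappa^2}^{M^2}$ and $\hat\omega=[\hat r/\hat\Gamma]_{1/d}^{2/d}$.
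5. Return $\hat\psi=\bar Y+(t-z)\hat\tau-\frac q2\,\hat\omega\,[\hat\beta_2]_{-M}^M$.

The statistic $\hat\beta_1$ is the indirect-effect estimator of Hu et al. (2022).

### 4.3 Theoretical properties

**Theorem 4.2 (Upper bound).** *On every $d$-regular network, under the Bernoulli$(z)$ design and uniformly over $\mathcal M(\rho)$,*

$$\mathbb E|\hat\omega-\omega|\lesssim\frac{\rho^2}d+\frac1{d^2}+\sqrt{\frac dN},\qquad
\mathbb E|\hat\psi-\psi(t,z)|\lesssim\frac1{\sqrt N}+\frac{\rho^2}d+\frac1{d^2}+\min\Big\{\frac1d,\sqrt{\frac dN}\Big\}.$$

The quantity $d\omega-1$ is the mean of $(dw_{ij}-1)^2$ over edges. Hence the mean squared weight error is consistently estimable when $\rho\to0$, $d\to\infty$ and $d^3=o(N)$.

**Corollary 4.3 (Minimax rate).** *On every $d$-regular network, for $d^{-1/2}\le\rho\le2\varepsilon$,*

$$\mathcal R(\rho)\asymp\mathcal L(\rho)\asymp\frac1{\sqrt N}+\frac{\rho^2}d+\min\Big\{\frac1d,\sqrt{\frac dN}\Big\}.$$

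The two ends of this range give the following rates.

| Degree | Unrestricted ($\rho=2\varepsilon$) | Reciprocal ($\rho=d^{-1/2}$) |
|---|---|---|
| $d\le N^{1/5}$ | $1/d$ | $1/d^2$ |
| $N^{1/5}\le d\le N^{1/3}$ | $1/d$ | $\sqrt{d/N}$ |
| $N^{1/3}\le d\le N^{1/2}$ | $1/d$ | $1/d$ |
| $d\ge N^{1/2}$ | $N^{-1/2}$ | $N^{-1/2}$ |

Under reciprocity the rate falls, rises, and falls again as the degree grows. The gain ends at $d\asymp N^{1/3}$. For quadratic responses, exact symmetry can remove the identification problem even at bounded degree.

**Corollary 4.4 (Point identification).** *Fix $d\ge3$ and $z=1/2$. Let the network be triangle-free, and restrict $\mathcal M(\rho)$ to quadratic $f$. If $\rho=0$, the entire curve $f$, and hence every spillover effect, is estimable at rate $N^{-1/2}$. For any fixed $\rho>0$, no uniformly consistent estimator of $f(1/2)$ exists.*

### 4.4 Threshold-like responses

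Under Bernoulli$(1/2)$ assignment, exposures vary on the scale $d^{-1/2}$. If the response changes on that scale, as a smoothed majority rule does, wrong weights cause a bias of constant order. Write

$$f(u)=h\big(2\sqrt d\,(u-\tfrac12)\big),\qquad x_i^*=2\sqrt d\,(Z_i^*-\tfrac12),\qquad s_i^2=d\sum_jw_{ij}^2 .$$

Define $\mathcal M^{\rm thr}(\rho)$ by replacing Assumption 3.3 with three conditions:

- (i) $h'$ is bounded by $M$ and is $M$-Lipschitz.
- (ii) $|N^{-1}\sum_i\mathbb Eh'(x_i^*)|\ge\kappa$ under Bernoulli$(1/2)$ assignment.
- (iii) $N^{-1}\sum_i|s_i-s|\le d^{-1/4}$ for some unknown $s\in[1,\sqrt2]$.

Condition (iii) says that units have similarly dispersed weights, as they do with i.i.d. tie strengths.

**Theorem 4.5 (Consistency threshold).** *Let $d\to\infty$ along regular networks in which any two adjacent units have $o(d)$ common neighbors. Let $d^{-1/2}\le\rho\le2\varepsilon$ and fix $L\ge1$. Designs and estimators with*

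$$\sup_{\mathcal M^{\rm thr}(\rho)}\mathbb E\sup_{|x|\le L}|\hat h(x)-h(x)|\to0$$

*exist if and only if $\rho\to0$ and $d/N\to0$.*

Sufficiency extends to $\rho<d^{-1/2}$, because the classes are nested.

## 5 Comparison with propensity-ratio bounds

Take binary outcomes, a Bernoulli$(z)$ design with $dz$ an integer, and $\varepsilon<1$. Schröder et al. define weighted-mean factors $b^-$ and $b^+$ as an infimum and a supremum over an auxiliary exposure level. Setting that level to $z$ gives

$$b^-\le\frac{P\big(\frac{z}{1-\varepsilon}\le Z_i\le\frac{z}{1+\varepsilon}\big)}{P(Z_i=z)}=0,\qquad b^+\ge\frac{P\big(\frac{z}{1+\varepsilon}\le Z_i\le\frac{z}{1-\varepsilon}\big)}{P(Z_i=z)}\gtrsim\sqrt d .$$

Their closed-form bounds require $b^->0$. In the limit $b^-\downarrow0$, the width is $1-1/b^+=1-O(d^{-1/2})$, almost the whole outcome range.

Their framework does not impose our response model, and our results separate what each added restriction contributes. The response model alone yields a large-sample width of order $1/d$. Bounds computed from the law of one unit's record cannot do better, even in a population with i.i.d. mutual tie strengths (Lemma A.2 and Step 3 of Supplement A.2). The further gain to $1/d^2$ requires the joint law of several outcomes.

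**Conclusion:** With unknown exposure weights, the symmetric part of the error can be largely corrected from one experiment. The asymmetric part still calls for sensitivity analysis. Two limitations remain. First, our upper bounds need a shared mean response with an additive direct effect. Network-correlated direct effects would also enter the pair statistic. Second, for $\rho<d^{-1/2}$ our bounds match only up to a factor $\log N$, and only when $d\ge N^{1/5}$. We leave open whether the term $d^{-2}$ is necessary under exact symmetry.

## References

- Aronow, P. M. & Samii, C. (2017). Estimating average causal effects under general interference. *Ann. Appl. Stat.*
- Delaigle, A., Hall, P. & Qiu, P. (2006). Nonparametric methods for solving the Berkson errors-in-variables problem. *JRSS B.*
- Gao, C., Harshaw, C., Sävje, F. & Wang, Y. (2026). On the impossibility of specification testing of interference models based on exposure mappings. arXiv:2605.09726.
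- Hájek, J. (1960). Limiting distributions in simple random sampling from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.*
- Hu, Y., Li, S. & Wager, S. (2022). Average direct and indirect causal effects under interference. *Biometrika.*
- Kandiros, V., Harshaw, C. & Sävje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.
- Karwa, V. & Airoldi, E. M. (2026). Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.
- Leung, M. P. (2022). Causal inference under approximate neighborhood interference. *Econometrica.*
- Lewbel, A., Qu, X. & Tang, X. (2025). Estimating social network models with link misclassification. arXiv:2509.07343.
- Li, S. & Wager, S. (2022). Random graph asymptotics for treatment effect estimation under network interference. *Ann. Statist.*
- Privault, N. (2008). Stochastic analysis of Bernoulli processes. *Probab. Surveys.*
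- Sävje, F. (2024). Causal inference with misspecified exposure mappings. *Biometrika.*
- Sävje, F., Aronow, P. M. & Hudgens, M. G. (2021). Average treatment effects in the presence of unknown interference. *Ann. Statist.*
- Schennach, S. M. (2013). Regressions with Berkson errors in covariates. *Ann. Statist.*
- Schröder, M., Oprescu, M., Feuerriegel, S. & Kallus, N. (2026). Causal inference on networks under misspecified exposure mappings: A partial identification framework. arXiv:2602.03459.
- Weinstein, B. & Nevo, D. (2023). Causal inference with misspecified network interference structure. arXiv:2302.11322.

## Supplement A: Proofs

### A.1 Auxiliary theory for the lower bounds

All lower-bound constructions have $a_i=\tau=0$ and binary outcomes. A model is then a pair $(W,f)$, and given $T$ the outcomes are independent Bernoulli$(f(Z_i^*))$. Let $W_0$ denote equal weights. In Supplements A.1 and A.2, the assignment is fixed and arbitrary.

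**Lemma A.1 (Le Cam's method).** *Take one model in the class, with target $\psi_0$, and a random model with target $\psi_1$ that lies in the class with probability at least $0.9$. Suppose that for every assignment the two laws of $Y$ are within total variation $0.1$. Then the minimax risk and the minimax interval length are at least $0.4|\psi_1-\psi_0|$.*

*Proof.* Conditioning the random model on the class moves its data law by at most $0.1$. Under any design, the two data laws are then within $0.2$. So the two risks of any estimator sum to at least $0.8|\psi_1-\psi_0|$. Under the first model, a valid interval contains $\psi_0$ with probability at least $0.9$ and $\psi_1$ with probability at least $0.7$. It contains both with probability at least $0.6$. ∎

For $\theta\in[0,1]$, let

$$f_\theta(u)=\tfrac14+\tfrac u4+\tfrac{u^2}8+\tfrac\theta8u(1-u).$$

These curves have values in $[1/4,5/8]$ and slopes in $[1/4,1/2]$, and they satisfy Assumption 3.3. Moreover, $f_\theta(z)-f_0(z)=\theta q/8$.

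**Lemma A.2 (Exchangeable rows).** *Let row $i$ of $W$ be exchangeable with sum one, and put $\theta=\mathbb E(dw_{ij}-1)^2/(d-1)$. Then $\mathbb Ef_0(Z_i^*)=f_\theta(Z_i)$.*

*Proof.* The variables $dw_{ij}-1$ sum to zero. They therefore have mean $0$, variance $(d-1)\theta$, and covariances $-\theta$. With $k$ treated neighbors, $Z_i^*$ has mean $k/d=Z_i$ and variance $\theta k(d-k)/d^2=\theta Z_i(1-Z_i)$. ∎

**Lemma A.3 (Information in shared edges).** *Give each edge an independent fair two-valued variable $\alpha_{ij}=\alpha_{ji}$. Let $p_i\in[1/4,3/4]$ depend only on the edges at $i$, and let it change by at most $\lambda$ when one of them is flipped. Given $\alpha$, draw $Y_i\sim\mathrm{Bernoulli}(p_i)$ independently. Then*

$$\mathrm{KL}\Big(\mathrm{law}(Y)\,\Big\|\,\bigotimes_i\mathrm{Bernoulli}(\mathbb Ep_i)\Big)\le\tfrac{16}3Nd\lambda^4 .$$

*Proof.* Let $\mathcal A_i$ collect the edge variables not at $i$, and put $g_i=\mathbb E[p_i\mid\mathcal A_i,Y_{-i}]$. The divergence from Bernoulli$(a)$ to Bernoulli$(m)$ is at most $(a-m)^2/(m(1-m))$. The chain rule and Jensen's inequality therefore give

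$$\mathrm{KL}\le\tfrac{16}3\sum_i\operatorname{Var}\mathbb E[Y_i\mid Y_1,\dots,Y_{i-1}]\le\tfrac{16}3\sum_i\operatorname{Var}g_i .$$

Condition on $\mathcal A_i$. The pairs $(\alpha_{ij},Y_j)$, $j\in\mathcal N_i$, are then independent of each other and of the outcomes outside $\mathcal N_i\cup\{i\}$. Hence the $\alpha_{ij}$ stay independent given $Y_{-i}$, and the posterior of $\alpha_{ij}$ depends only on $Y_j$.

The two likelihoods of $Y_j$ are at least $1/4$ and differ by at most $\lambda$. So this posterior is within $\lambda$ of $1/2$. Changing $Y_j$ moves it by at most $2\lambda$, which moves $g_i$ by at most $2\lambda^2$.

The Efron–Stein inequality yields $\operatorname{Var}(g_i\mid\mathcal A_i)\le\frac d4(2\lambda^2)^2=d\lambda^4$. Finally, $\mathbb E[g_i\mid\mathcal A_i]=\mathbb Ep_i$ is constant, so $\operatorname{Var}g_i\le d\lambda^4$. ∎

### A.2 Proof of Theorem 4.1

Each step obtains one of the four terms from Lemma A.1.

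**Step 1: Sampling noise.** Compare $(W_0,f_0)$ with $(W_0,f_0+cN^{-1/2})$. The divergence is $O(c^2)$, so Pinsker's inequality gives total variation at most $0.1$ for small $c$.

**Step 2: Independent rows.** For each $i$ independently, let $(dw_{ij}-1)_j$ be a uniform permutation of $\lfloor d/2\rfloor$ entries $\rho/2$, equally many entries $-\rho/2$, and one zero if $d$ is odd. Then $W\in\mathcal W(\rho)$ always, and $\rho^2/(4d)\le\theta\le1$.

The outcomes are independent under the mixture $(W,f_0)$. By Lemma A.2, they have exactly the same law as under $(W_0,f_\theta)$. This gives the term $\rho^2/d$.

**Step 3: Mutual tie strengths.** Let $\sigma\le\varepsilon/3$. Draw $\alpha_{ij}=\alpha_{ji}$ uniformly from $\{1-\sigma,1+\sigma\}$, independently over edges. Put $\bar\alpha_i=d^{-1}\sum_j\alpha_{ij}\in[2/3,4/3]$ and $w_{ij}=\alpha_{ij}/(d\bar\alpha_i)$. Then $|dw_{ij}-1|\le3\sigma\le\varepsilon$, and

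$$|dw_{ij}-dw_{ji}|=\frac{\alpha_{ij}|\bar\alpha_i-\bar\alpha_j|}{\bar\alpha_i\bar\alpha_j}\le3|\bar\alpha_i-\bar\alpha_j| .$$

Thus $\mathbb E\rho(W)^2\le18\sigma^2/d$. The rows are exchangeable, and $\mathbb E(\alpha_{ij}-\bar\alpha_i)^2=\sigma^2(d-1)/d$. Hence $\frac9{16}\sigma^2/d\le\theta\le\frac94\sigma^2/d$.

Since $\partial Z_i^*/\partial\alpha_{ij}=(T_j-Z_i^*)/(d\bar\alpha_i)$, flipping one edge moves $Z_i^*$ by at most $3\sigma/d$. Apply Lemma A.3 with $\lambda=3\sigma/(2d)$, and identify the product law by Lemma A.2. The divergence from the mixture $(W,f_0)$ to $(W_0,f_\theta)$ is then at most $27N\sigma^4/d^3$. Choose

$$\sigma^2=\tfrac1{180}\min\{\varepsilon^2,\ d\rho^2,\ \sqrt{d^3/N}\}.$$

Markov's inequality gives $P(W\in\mathcal W(\rho))\ge0.9$, and Pinsker's inequality gives total variation below $0.1$. The gap $\theta q/8$ has the order of the third term.

**Step 4: Exactly symmetric weights.** Let $B$ be the $0/1$ node–edge incidence matrix, and let $\Pi$ be the orthogonal projection onto its row space. For a small constant $c$, set

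$$\theta=c\min\{1/(d\log N),\sqrt{d/N}\}.$$

Draw an edge vector $\xi\sim\mathcal N(0,d\theta(I-\Pi))$ and put $w_{ij}=w_{ji}=(1+\xi_{ij})/d$. The rows sum to one because $B\xi=0$. Also, $P(\max|\xi_{ij}|>\varepsilon)\le Nd\,e^{-\varepsilon^2/(2d\theta)}\le0.1$.

Let $B_T$ have the support of $B$, with entry $T_j-Z_i$ in position $(i,\{i,j\})$. Then $Z^*=Z+B_T\xi/d$. Use the normal distribution function $\Phi$ as the response. Under the mixture, $Y$ is distributed as the sign pattern of $\mathcal N(Z,I+\Sigma)$, where

$$\Sigma=\tfrac\theta d\,(B_TB_T^\top-\Lambda),\qquad\Lambda=B_T\Pi B_T^\top .$$

Compare this with $(W_0,\tilde f)$, where $\tilde f(u)=\Phi\big(u/\sqrt{1+\theta u(1-u)}\big)$. There, $Y$ is distributed as the sign pattern of $\mathcal N(Z,I+\Sigma_0)$, with $\Sigma_0=\theta\operatorname{diag}(Z_i(1-Z_i))$.

On $[0,1]$, the first four derivatives of $\Phi$ are below $0.6$ in absolute value, and $\Phi'>0.24$. So both curves satisfy Assumption 3.3 for small $c$. Their gap is $\Phi(z)-\tilde f(z)\asymp\theta$.

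It remains to compare the covariances. The matrix $B_TB_T^\top$ has diagonal $dZ_i(1-Z_i)$. Its other entries vanish off the edges and are at most $1$ in absolute value. Its operator norm is therefore at most $2d$.

Let $A$ be the adjacency matrix. Since $\operatorname{tr}A^2=Nd$, at most $4N/d$ eigenvalues of $BB^\top=dI+A$ lie below $d/2$. Hence $\Pi\preceq\frac2dB^\top B+\Pi'$ for a projection $\Pi'$ of rank at most $4N/d$. The matrix $B_TB^\top$ has entry $T_j-Z_i$ for $i\sim j$ and is zero elsewhere, including on the diagonal. Therefore

$$\operatorname{tr}\Lambda\le\tfrac2d\cdot Nd+2d\cdot\tfrac{4N}d=10N,\qquad\|\Lambda\|_F^2\le2d\operatorname{tr}\Lambda\le20Nd .$$

It follows that $\|\Sigma-\Sigma_0\|_F\le6\theta\sqrt{N/d}\le6c$. Since $I+\Sigma_0\succeq I$ and $x-\log(1+x)\le x^2$ for $|x|\le1/2$, the divergence between the two Gaussian laws is at most $18c^2$. Taking signs cannot increase it. For small $c$, this gives the fourth term. ∎

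### A.3 Auxiliary theory for the upper bounds

Let the $T_i$ be i.i.d. Bernoulli$(z)$, and let $\|\cdot\|$ denote the $L_2$ norm. For a function $U$ of $T$, put $D_kU=U|_{T_k=1}-U|_{T_k=0}$. We use three standard facts:

- $\mathbb E[UV_k]=\mathbb ED_kU$.
- $\operatorname{Var}U\le\sum_k\|D_kU\|^2$ (Efron–Stein).
- Fixing one coordinate increases $\|U\|$ by at most a constant factor.

The next lemma is a form of the discrete Skorokhod isometry (Privault, 2008).

**Lemma A.4.** *Suppose $U_j$ does not depend on $T_j$, for each $j\in J$. Then $\mathbb E[U_jU_kV_jV_k]=\mathbb E[D_kU_j\,D_jU_k]$ for $j\ne k$, and*

$$\Big\|\sum_{j\in J}U_jV_j\Big\|^2\le\frac1q\sum_{j\in J}\|U_j\|^2+\sum_{j\ne k\in J}\|D_kU_j\|^2 .$$

*Proof.* Given all treatments except $T_j$ and $T_k$, the factors $U_jV_k$ and $U_kV_j$ are independent, with means $D_kU_j$ and $D_jU_k$. For the inequality, expand the square and use $2ab\le a^2+b^2$. ∎

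Write $F_i=a_i+f(Z_i^*)\in[0,1]$ and $Y_i=\tau T_i+F_i+\eta_i$. Given $T$, the errors $\eta_i$ are independent, centered and bounded.

**Lemma A.5 (Pair statistic).** *Suppose that $|D_kF_i|\lesssim d^{-1/2}$ and $|D_kD_lF_i|\lesssim d^{-1}$. Put $r=N^{-1}\sum_{i\sim j}\mathbb E[D_jF_i\,D_iF_j]$. Then $\|\hat\tau-\tau\|\lesssim N^{-1/2}$ and $\mathbb E|\hat r-r|\lesssim\sqrt{d/N}$.*

*Proof.* **Step 1: Direct effect.** Since $T_iV_i=1+(1-z)V_i$,

$$N(\hat\tau-\tau)=\sum_i\big(F_i+\tau(1-z)\big)V_i+\sum_i\eta_iV_i .$$

The first sum has second moment $O(N)$ by Lemma A.4, because $D_kF_i=0$ unless $k\in\mathcal N_i$. The second sum has second moment $O(N)$ by orthogonality.

**Step 2: Neighborhood sums.** Let $S_i=\sum_{j\in\mathcal N_i}F_jV_j$. Then

$$D_kS_i=\sum_{j\in\mathcal N_i}(D_kF_j)V_j+\mathbf 1_{[k\in\mathcal N_i]}F_k/q .$$

Lemma A.4 gives $\|S_i\|\lesssim\sqrt d$ and $\|D_kS_i\|\lesssim1$.

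**Step 3: Main term.** Let $Q=\sum_{i\sim j}F_iF_jV_iV_j$. By Lemma A.4, $\mathbb EQ=Nr$. Fix $l$ and put $\tilde S_i=S_i|_{T_l=1}+S_i|_{T_l=0}$, which also obeys the bounds of Step 2. Since $Q$ is a symmetric quadratic form in the variables $F_iV_i$,

$$D_lQ=\frac{F_l\tilde S_l}q+\sum_{i\in\mathcal N_l}(D_lF_i)\,V_iT_i\,D_i\tilde S_i+\sum_{i\in\mathcal N_l}U_iV_i,\qquad U_i=(D_lF_i)\,\tilde S_i|_{T_i=0}.$$

The first two terms have norm $O(\sqrt d)$ by the triangle inequality. In the third, $U_i$ does not depend on $T_i$, and $\|U_i\|\lesssim1$. The product rule gives $\|D_kU_i\|\lesssim d^{-1}\sqrt d+d^{-1/2}$. So Lemma A.4 bounds this term by $O(\sqrt d)$ as well. Hence $\operatorname{Var}Q\lesssim Nd$.

**Step 4: Outcome noise and estimation of $\tau$.** Let $r_0$ be $\hat r$ with $\tau$ in place of $\hat\tau$. Then

$$Nr_0=Q+2\sum_i\eta_iV_iS_i+\sum_{i\sim j}\eta_i\eta_jV_iV_j .$$

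The last two sums have second moment $O(Nd)$ by orthogonality. Thus $\|r_0-r\|\lesssim\sqrt{d/N}$. With $e=\hat\tau-\tau$,

$$|\hat r-r_0|\lesssim\frac{|e|}N\sum_j\Big|S_j+\sum_{i\in\mathcal N_j}\eta_iV_i\Big|+de^2 .$$

By Cauchy–Schwarz, the expectation is $O(\sqrt{d/N}+d/N)=O(\sqrt{d/N})$. ∎

### A.4 Proof of Theorem 4.2

**Step 1: Means.** The variable $Z_i^*-z$ is centered and has variance $q\sum_jw_{ij}^2$. Since $0\le w_{ij}\le2/d$, its third and fourth moments are $O(d^{-2})$. A Taylor expansion with fourth-order remainder proves (1). Next, for distinct $j,k\in\mathcal N_i$,

$$D_jF_i=w_{ij}\int_0^1f'\big(Z_i^*+(u-T_j)w_{ij}\big)\,du,$$

$$D_jD_kF_i=w_{ij}w_{ik}\int_0^1\!\!\int_0^1f''\big(Z_i^*+(u-T_j)w_{ij}+(u'-T_k)w_{ik}\big)\,du\,du'.$$

In particular, Lemma A.5 applies.

Each argument $\zeta$ in these integrals satisfies $\mathbb E\zeta=z+O(1/d)$ and $\mathbb E(\zeta-z)^2=O(1/d)$. Hence $\mathbb Ef^{(m)}(\zeta)=f^{(m)}(z)+O(1/d)$ for $m=1,2$. For two such arguments, Cauchy–Schwarz gives $\operatorname{Cov}(f'(\zeta),f'(\zeta'))=O(1/d)$. Using $\sum_jw_{ij}=1$, $\sum_{j\ne k}w_{ij}w_{ik}=1-O(1/d)$ and (2), we obtain

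$$\mathbb E\hat\beta_m=f^{(m)}(z)+O(1/d),\qquad r=f'(z)^2\omega+O(\rho^2/d+d^{-2}).$$

**Step 2: Variances.** Let $\mu_i=\tau T_i+F_i$. Then $\sum_i|D_l\mu_i|\lesssim1$, so $\operatorname{Var}\bar Y\lesssim1/N$.

We have $\|H_{im}\|\lesssim d^{m/2}$ and $\|D_lH_{im}\|\lesssim d^{(m-1)/2}\mathbf 1_{[l\in\mathcal N_i]}$. The product rule gives $\|D_l\sum_i\mu_iH_{im}\|\lesssim d^{(m+1)/2}$. The noise adds $O(d^m/N)$ to the variance of $\hat\beta_m$. Thus $\operatorname{Var}\hat\beta_m\lesssim d^3/N$, and

$$d^{-1}\,\mathbb E|\hat\beta_m-f^{(m)}(z)|\lesssim d^{-2}+\sqrt{d/N},\qquad m=1,2 .$$

**Step 3: Combination.** Since $\kappa\le|f'(z)|\le M$, we have $|\hat\Gamma-f'(z)^2|\le2M|\hat\beta_1-f'(z)|$. Therefore

$$|\hat\omega-\omega|\le\kappa^{-2}\Big(|\hat r-f'(z)^2\omega|+\frac{4M}d|\hat\beta_1-f'(z)|\Big).$$

Lemma A.5 and Steps 1 and 2 now give the first claim. Further,

$$\big|\hat\omega[\hat\beta_2]_{-M}^M-\omega f''(z)\big|\le\min\Big\{\frac{4M}d,\ M|\hat\omega-\omega|+\frac2d|\hat\beta_2-f''(z)|\Big\}.$$

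Together with (1) and the bounds for $\bar Y$ and $\hat\tau$, this gives the second claim. ∎

### A.5 Proofs of Corollaries 4.3 and 4.4

If $\rho^2\ge1/d$, then $d^{-2}\le\rho^2/d$, and the third term of Theorem 4.1 equals $\min\{1/d,\sqrt{d/N}\}$. So the risk bounds match. By Markov's inequality, $\hat\psi$ plus or minus ten times its risk bound is a valid interval. This proves Corollary 4.3.

In Corollary 4.4, $f'$ is affine, so $D_jF_i=w_{ij}f'(Z_i^*+(\frac12-T_j)w_{ij})$. Its mean is $w_{ij}f'(\frac12)$. Without triangles, $D_jF_i$ and $D_iF_j$ depend on disjoint sets of treatments. For $\rho=0$, the following identities are therefore exact:

$$\mathbb E\hat\beta_1=f'(\tfrac12),\qquad r=f'(\tfrac12)^2\omega,\qquad\mathbb E\hat\beta_2=(1-\omega)f'',\qquad\mathbb E\bar Y=\tfrac\tau2+f(\tfrac12)+\tfrac\omega8f''.$$

For fixed $d$, the left sides and $\tau$ are estimated at rate $N^{-1/2}$. Since $|f'(\frac12)|\ge\kappa$ and $\omega\le2/3$, solving for the three coefficients of $f$ preserves this rate. For $\rho>0$, Step 2 of Supplement A.2 uses only quadratic curves and gives a lower bound independent of $N$. ∎

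### A.6 Proof of Theorem 4.5

Put $x_i=2\sqrt d(Z_i-\frac12)$. Let $G$ be standard normal, and let $\mathrm{He}_k$ be the monic Hermite polynomials.

**Step 1: Sufficiency, limits of the statistics.** Let $\rho\to0$ and $d/N\to0$, and use the Bernoulli$(1/2)$ design. Extend $h$ and $h'$ separately by constants outside $[-\sqrt d,\sqrt d]$. Both extensions are uniformly bounded and Lipschitz. The summands of $(x_i,x_i^*)$ are $O(d^{-1/2})$, and every moment of $x_i$ is bounded. So the normal approximations below hold uniformly over units and over the class.

Let $\nu_i=\mathbb Eh'(x_i^*)$ and $\nu=N^{-1}\sum_i\nu_i$. The central limit theorem gives $\nu_i=\mathbb Eh'(s_iG)+o(1)$. By (iii), $N^{-1}\sum_i|\nu_i-\nu|\to0$ and $\nu=\mathbb Eh'(sG)+o(1)$.

For adjacent $i$ and $j$, deleting the terms of their common neighbors changes $x_i^*$ by $o(1)$ in $L_2$ and makes it independent of $x_j^*$. Hence $\mathbb E[h'(x_i^*)h'(x_j^*)]=\nu_i\nu_j+o(1)$. Moreover,

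$$D_jF_i=2\sqrt d\,w_{ij}\big(h'(x_i^*)+O(d^{-1/2})\big).$$

Condition (i) implies the hypotheses of Lemma A.5. Using $dw_{ij}w_{ji}\le4/d$, identity (2), and $d\omega=s^2+o(1)$, we obtain

$$\hat r=\frac{4d}N\sum_{i\sim j}w_{ij}w_{ji}\nu_i\nu_j+o_p(1)=4s^2\nu^2+o_p(1). \tag{3}$$

For fixed $k\ge0$, define

$$\hat\gamma_k=\frac1N\sum_i(Y_i-\hat\tau T_i)\mathrm{He}_k(x_i),\qquad\gamma_k=\mathbb E[h(sG)\mathrm{He}_k(G)].$$

Replacing $\hat\tau$ by $\tau$ and dropping the $\eta_i$ changes $\hat\gamma_k$ by $o_p(1)$. The difference $D_l\sum_iF_i\mathrm{He}_k(x_i)$ consists of $d$ terms of norm $O_k(d^{-1/2})$. So the remaining average has variance $O_k(d/N)$. The baselines cancel from its mean, because $\sum_ia_i=0$ and the $x_i$ are identically distributed.

The pair $(x_i,x_i^*)$ has variances $1$ and $s_i^2$ and correlation $1/s_i$. The bivariate central limit theorem and Mehler's formula give

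$$\mathbb E[h(x_i^*)\mathrm{He}_k(x_i)]=s_i^{-k}\,\mathbb E[h(s_iG)\mathrm{He}_k(G)]+o(1).$$

The main term is Lipschitz in $s_i$. By (iii), $\hat\gamma_k=s^{-k}\gamma_k+o_p(1)$.

**Step 2: Sufficiency, reconstruction.** Gaussian integration by parts gives $\hat\gamma_1=\nu+o_p(1)$. By (ii) and (3), $\hat s^2=[\hat r/(4\hat\gamma_1^2)]_1^2$ is uniformly consistent for $s^2$. Set

$$\hat h_K(x)=\sum_{k\le K}\frac{\hat s^k\hat\gamma_k}{k!}\,\mathrm{He}_k(x/\hat s).$$

Since $h$ is $M$-Lipschitz, $\sum_kk\gamma_k^2/k!\le2M^2$. Truncating the Hermite series at $K$ therefore costs at most $2M^2/K$ in squared $L_2(\mathcal N(0,s^2))$ norm. For each fixed $K$,

$$\int_{-L}^L(\hat h_K-h)^2\le C_L/K+o_p(1)$$

uniformly over the class. Let $K\to\infty$ slowly enough. Then project $\hat h_K$ in $L_2[-L,L]$ onto the closed convex set of $M$-Lipschitz functions with values in $[0,1]$. On this set, small $L_2$ distance implies small uniform distance. Boundedness gives convergence in expectation.

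**Step 3: Necessity, construction.** If the condition fails, then along a subsequence either $\rho\ge\rho_0>0$ or $d/N$ is bounded away from zero. In the first case, draw $W$ as in Step 2 of Supplement A.2, with parameter $\rho_0$. In the second case, draw it as in Step 3 there, with a small constant $\sigma$. Put $v=\rho_0^2/4$ or $v=\sigma^2$, respectively.

In both cases, $\mathbb E|s_i^2-1-v|=O(d^{-1/2})$. In the second case, this follows from $s_i^2-1=(\sigma^2-(\bar\alpha_i-1)^2)/\bar\alpha_i^2$. By Markov's inequality and $\rho^2\ge1/d$, both (iii) and $W\in\mathcal W(\rho)$ eventually hold with probability at least $0.9$.

Pair $W$ with $h_1(x)=\frac12+\frac18\sin x$. Condition (ii) eventually holds, since $\mathbb Eh_1'(x_i^*)=\frac18e^{-s_i^2/2}+o(1)$ and $1/(8e)>1/25$.

Let $m_k$ be the mean of $h_1(x_i^*)$ over $W$ when unit $i$ has $k$ treated neighbors. Put $\Delta=2/\sqrt d$, $\delta_k=m_{k+1}-m_k$ for $k<d$, and $\delta_d=\delta_{d-1}$. By exchangeability, $\delta_k$ is the mean of a first difference of $h_1$, and $\delta_{k+1}-\delta_k$ is the mean of a mixed second difference. Distinct entries of a row satisfy $\mathbb Ew_{ij}=1/d$ and $\mathbb Ew_{ij}w_{il}\le1/d^2$. Hence

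$$|\delta_k|\le\Delta/8,\qquad|\delta_{k+1}-\delta_k|\le\Delta^2/8 .$$

For $0\le k<d$ and $u\in[0,1]$, define

$$h_0\big(-\sqrt d+(k+u)\Delta\big)=m_k+u\delta_k+u^2(u-1)(\delta_{k+1}-\delta_k).$$

This function interpolates the $m_k$, is continuously differentiable, and takes values in $[0,1]$. It satisfies $|h_0'|\le1/4$ and $|h_0''|\le1/2$ almost everywhere.

**Step 4: Necessity, separation.** We use the central limit theorem for sampling without replacement (Hájek, 1960). It states that the standardized sample sum is asymptotically normal if the population values are bounded, their variance has a positive limit, and the sampling fraction tends to $1/2$.

Given the multiset of entries in row $i$, the difference $x_i^*-x_i$ is $2/\sqrt d$ times such a sum of the values $dw_{ij}-1$. For bounded $x_i$, it therefore converges in law to $\mathcal N(0,v)$. Consequently,

$$h_0(x)\to\tfrac12+\tfrac18e^{-v/2}\sin x$$

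locally uniformly. The derivatives converge too, because $h_0''$ is bounded. Thus $\mathbb Eh_0'(x_i)\to\frac18e^{-(1+v)/2}>1/25$, and $(W_0,h_0)$ eventually lies in the class.

At every assignment, the mixture $(W,h_1)$ and the model $(W_0,h_0)$ have the same marginal outcome laws. With independent rows, their joint laws coincide. With mutual strengths, Lemma A.3 applies with $\lambda=3\sigma/(4\sqrt d)$ and bounds the divergence by $2N\sigma^4/d$. For small $\sigma$, the total variation is then at most $0.1$.

Finally, $h_1(1)-h_0(1)\to\frac18(1-e^{-v/2})\sin1>0$. Lemma A.1 with target $h(1)$ rules out uniform consistency. ∎
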